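\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\vd}{v^{\mathrm{dict}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Cardinal Ballots Break the Robust Impossibility Theorem\\ for Strategy-Proof Voting with i.i.d.~Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leung, Lui and Pass showed that, with at least three candidates, an anonymous voting rule that is $\eps$-Pareto efficient and strategy-proof w.r.t.~all i.i.d.~beliefs is $O(\eps)$-close to random dictatorship. Their bound does not depend on the number $n$ of voters. We show that no such bound holds when voters report utility functions instead of rankings. With four or more candidates, we construct rules with the same properties whose distance from random dictatorship is $\Omega(\min\{1,\eps n/\log^3 n\})$ on an open set of profiles. With three candidates, we determine the worst case up to a constant factor: disregarding sets of profiles of measure zero, the largest possible distance is $\Theta(\min\{1,\eps\sqrt n\})$.
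\end{abstract}

\section{Introduction}

Few voting rules give voters no reason to lie. With three or more candidates, the only deterministic, onto, strategy-proof rules are dictatorships \cite{Gib73,Sat75}. Among randomized rules, strategy-proofness and Pareto efficiency leave only lotteries over dictatorships \cite{Gib77}. McLennan \cite{McL11} showed that, for anonymous rules, this remains true if honesty need only be optimal for a voter who believes the other ballots to be i.i.d. The one surviving rule is \emph{random dictatorship}, which elects the favorite of a uniformly random voter.

Leung, Lui and Pass \cite{LLP15} made McLennan's theorem robust. If efficiency, or even a very weak form of unanimity, may fail with probability $\eps$, then the rule is within $O(\eps)$ of random dictatorship at every profile. They point out that a bound of $O(\eps n)$, for $n$ voters, is much easier to obtain but says nothing once $\eps$ reaches $1/n$. Most of their work goes into removing the factor $n$.

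In these results voters maximize expected utility but submit only rankings. It is natural to let them submit their utility functions, which we call \emph{cardinal ballots}. For Gibbard's theorem this makes no difference: Hylland \cite{Hyl80} proved that strategy-proof unanimous cardinal rules are still lotteries over dictatorships (see also \cite{DPS07}). One might therefore expect the theorem of \cite{LLP15} to extend to cardinal ballots. We show that it does not, and that almost all of the factor $n$ comes back.

\begin{theorem}[Informal]
Fix the number $m$ of candidates and let $n$ be large. Consider anonymous cardinal voting rules that are $\eps$-Pareto efficient and strategy-proof w.r.t.~all i.i.d.~beliefs.
\begin{enumerate}
\item If $m\ge4$, some such rule is at distance $\Omega(\min\{1,\eps n/\log^3 n\})$ from random dictatorship on an open set of profiles.
\item If $m=3$, some such rule is at distance $\Omega(\min\{1,\eps\sqrt n\})$ on an open set of profiles, and every such rule is within $O(\eps\sqrt n)$ at almost every profile.
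\end{enumerate}
\end{theorem}

Thus a violation of efficiency that vanishes polynomially in $n$ can buy a constant change in the outcome. With three candidates, $\eps=1/\sqrt n$ suffices to give constant probability to a compromise candidate whom nobody ranks first. The profiles at which this happens are unlikely under i.i.d.~sampling, so our rules mark the limits of the theorem and are not meant for practical use. For $m\ge4$ we prove no upper bound, and the exact rate remains open.

Apart from \cite{LLP15}, the closest work we know is by Brandt, Lederer and Romen \cite{BLR22}. They prove a robust random dictatorship theorem, also independent of $n$, for rankings and dominant strategies. Cardinal rules with dominant strategies are studied in \cite{BBS98,FM13}. Our building blocks are votes between two lotteries, a cardinal form of Gibbard's duple rules that appears in work of Barber\`a, Bogomolnaia and van der Stel \cite{BBS98}. We exploit the fact that, under i.i.d.~beliefs, such a vote need not be monotone.

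\section{Preliminaries}

Let $\C$ be a set of $m\ge3$ candidates and let $n\ge2$. Implicit constants depend only on $m$. Write $e_x\in\R^\C$ for the unit vector of candidate $x$, $\Delta(\C)$ for the set of lotteries, and $H$ for the space of vectors whose coordinates sum to zero.

A \emph{ballot} is an injective utility function $u\in\R^\C$, and $\U$ is the set of ballots. For a \emph{profile} $\bu\in\U^n$, let $n_x$ be the number of ballots with top choice $x$. A \emph{cardinal voting rule} is a Borel map $v:\U^n\to\Delta(\C)$, and $v_x(\bu)$ is the probability that it elects $x$. The rule is \emph{anonymous} if it is symmetric in the ballots. It is \emph{scale-free} if applying a positive affine transformation to a ballot never changes the outcome.\footnote{Utilities lie in $[0,1]$ in \cite{LLP15}. This does not matter here. The rules of Theorem~\ref{thm:lower} are scale-free. In Theorem~\ref{thm:upper}, a rule for $[0,1]$-valued ballots can be extended by rescaling the ballots outside that range.} Random dictatorship is the rule $\vd_x(\bu)=n_x/n$. The \emph{distance} between two rules at a profile is the largest difference between the probabilities they give to a candidate.

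\begin{definition}[Efficiency and unanimity \cite{LLP15}]
A candidate is \emph{dominated} if some other candidate is above it on every ballot. A rule is \emph{$\eps$-Pareto efficient} if $v_x(\bu)\le\eps$ whenever $x$ is dominated. It satisfies \emph{$\eps$-strong unanimity} if $v_x(\bu)\ge1-\eps$ whenever $n_x=n$.
\end{definition}

An $\eps$-Pareto efficient rule satisfies $(m-1)\eps$-strong unanimity. Strong unanimity in turn implies the weak and super-weak unanimity conditions of \cite{LLP15}.

\subsection{Strategy-Proofness with respect to i.i.d.~Beliefs}

A \emph{signed rule} is a bounded, anonymous Borel map $v:\U^n\to\R^\C$. A \emph{belief} is a probability distribution $\phi$ on $\U$. Let $v^\phi(u)=\E\,v(u,\bw)$, where $\bw\sim\phi^{n-1}$.

\begin{definition}[Weakly strategy-proof]
A signed rule $v$ is \emph{weakly strategy-proof} if $u\cdot v^\phi(u)\ge u\cdot v^\phi(u')$ for all ballots $u,u'$ and all beliefs $\phi$.
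\end{definition}

For voting rules that depend only on rankings, this is the notion of \cite{McL11,LLP15}. It is preserved by adding constants, taking nonnegative combinations, and averaging.

Given $d\in H$, a ballot $u$ says \emph{yes} to $d$ if $u\cdot d>0$, and says \emph{no} otherwise. Let $k_d(\bu)$ be the number of ballots that say yes, and let $p_t(k)=\Pr[\Bin(n-1,t)=k]$.

\begin{lemma}\label{lem:vote}
The signed rule $\bu\mapsto f(k_d(\bu))\,d$ is weakly strategy-proof provided that
\begin{equation}\label{eq:mono}
\sum_{k=0}^{n-1}p_t(k)\bigl(f(k+1)-f(k)\bigr)\ge0\qquad\text{for all }t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be the probability of a yes under $\phi$. A voter with utility $u$ who says yes instead of no gains $u\cdot d$ times the sum in \eqref{eq:mono}.
\end{proof}

\section{Cardinal Rules That Are Far from Random Dictatorship}\label{sec:lower}

We now state our lower bounds formally.

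\begin{theorem}\label{thm:lower}
Fix $m\ge3$. Let $\delta=1/\sqrt n$ if $m=3$, and let $\delta=(\log n)^3/n$ if $m\ge4$. There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $\eps\in(0,1]$. Some anonymous, scale-free, weakly strategy-proof cardinal voting rule $v$ is $\eps$-Pareto efficient, satisfies $\eps$-strong unanimity, and has
\[
v_a(\bu)-\vd_a(\bu)\ge\kappa\min\{1,\eps/\delta\}
\]
for a candidate $a$ and all $\bu$ in a nonempty open set. If $m=3$, then $n_a=0$ on this set.
\end{theorem}

The rule holds many yes/no votes. Each has a target count, and moves probability to $a$ when its target is hit. Under an i.i.d.~belief the counts are blurred, so a small monotone term restores the incentives. The main task is to choose targets that one profile hits simultaneously, but that are rarely hit when moving probability would be inefficient or impossible.

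The next lemma says what we need.

\begin{lemma}\label{lem:assemble}
Let $R:\U^n\to H$ be a weakly strategy-proof signed rule. Let $C_0\ge1$ and $0<\eps\le\delta\le1/(4mC_0)$. Suppose that at every profile,
\begin{equation}\label{eq:need}
R_x\ge-C_0(n_x/n+\delta)\ \text{ for all }x,\qquad R_x\le C_0\delta\ \text{ for all dominated }x.
\end{equation}
Then
\[
v_x=\Bigl(1-\frac\eps2\Bigr)\frac{n_x}{n}+\frac{\eps}{2m}+\frac{\eps}{2mC_0\delta}R_x
\]
defines an anonymous, weakly strategy-proof voting rule that is $\eps$-Pareto efficient and satisfies $\eps$-strong unanimity. Wherever $R_a\ge1/2$, we have $v_a-\vd_a\ge\eps/(8mC_0\delta)$.
\end{lemma}

\begin{proof}
The coordinates of $v$ sum to $1$, and they are nonnegative by the first condition in \eqref{eq:need}. By the second, a dominated candidate gets at most $\eps/m$. This gives efficiency and unanimity. Both $\vd$ and $R$ are weakly strategy-proof, so $v$ is too. If $R_a\ge1/2$, then $v_a-\vd_a\ge\eps/(4mC_0\delta)-\eps/2\ge\eps/(8mC_0\delta)$.
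\end{proof}

In Theorem~\ref{thm:lower} we may replace $\eps$ by $\min\{\eps,\delta\}$. It therefore suffices to find a scale-free, weakly strategy-proof $R:\U^n\to H$ that satisfies \eqref{eq:need} with $C_0=O(1)$ and has $R_a\ge1/2$ on a nonempty open set.

\subsection{Three Candidates}

Let $\C=\{a,b,c\}$, and for $\lambda\in\R$ let
\begin{equation}\label{eq:d}
d(\lambda)=e_a-\lambda e_b-(1-\lambda)e_c.
\end{equation}
Put $q=\lfloor\sqrt n/4\rfloor$, $N=q^2$ and $k_0=\lfloor n/2\rfloor$. For $j=1,\dots,N$, let $\lambda_j=j/(N+1)$ and $k^*_j=k_0+((j-1)\bmod q)$. The targets $k_j^*$ form $q$ increasing blocks of length $q$, much as in the extremal example for the Erd\H{o}s--Szekeres theorem \cite{ES35}. For a large constant $C_1$, define
\[
f_j(k)=\mathbf 1[k=k_j^*]+\frac{C_1}{n}\min\{\max\{k-k_0,0\},2q\},\qquad
R=\frac1N\sum_{j=1}^Nf_j\bigl(k_{d(\lambda_j)}\bigr)\,d(\lambda_j).
\]

\begin{claim}
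Each $f_j$ satisfies \eqref{eq:mono}, so $R$ is weakly strategy-proof.
\end{claim}

\begin{proof}
Write $k^*=k_j^*$. The sum in \eqref{eq:mono} is at least
\[
p_t(k^*-1)-p_t(k^*)+\frac{C_1}{n}\sum_{i=1}^qp_t(k^*+i).
\]
We may assume that $0<t<1$ and $\rho:=p_t(k^*)/p_t(k^*-1)>1$. For $k^*\le k\le k^*+q$,
\[
\frac{p_t(k)}{p_t(k-1)}=\frac{(n-k)t}{k(1-t)}\ge\rho\,e^{-O(q/n)}.
\]
Since $q^2\le n$ and $\rho^i\ge i(\rho-1)$, it follows that $\sum_{i=1}^qp_t(k^*+i)=\Omega(n(\rho-1)p_t(k^*))$. On the other hand, $p_t(k^*)-p_t(k^*-1)\le(\rho-1)p_t(k^*)$. So a large enough $C_1$ works.
\end{proof}

We next show that hitting many targets takes two large groups with opposite rankings.

\begin{claim}
$R$ satisfies \eqref{eq:need} with $\delta=1/\sqrt n$ and $C_0=O(1)$.
\end{claim}

\begin{proof}
Let $n'$ voters rank $b\succ a\succ c$, and let $n''$ voters rank $c\succ a\succ b$. As $\lambda$ increases through $(0,1)$, each voter changes her answer to $d(\lambda)$ at most once. Only the first group can change from yes to no, and only the second from no to yes.

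Call $j$ a \emph{hit} if $k_{d(\lambda_j)}=k_j^*$, and suppose there are $r$ hits. At least $r-q$ pairs of consecutive hits lie in a common block, and the count rises across each such pair. Hence $n''\ge r-q$. The net rise from the first hit to the last is less than $q$, so the count also falls by a total of at least $r-2q$. Hence $n'\ge r-2q$.

Every coordinate of $R$ is therefore $O(\min\{n',n''\}/n+1/\sqrt n)$. The first condition in \eqref{eq:need} follows because $R_a\ge0$, $n'\le n_b$ and $n''\le n_c$. The second follows because no candidate is dominated when $n',n''>0$.
\end{proof}

It remains to hit all the targets. For $\theta\in(0,1)$, the ballot $\theta e_a+e_b$ says yes exactly when $\lambda<\theta$, and its negative says yes exactly when $\lambda>\theta$. For each unit by which the target falls from $j$ to $j+1$, take one ballot of the first kind with $\theta\in(\lambda_j,\lambda_{j+1})$. For each unit by which it rises, take one of the second kind. This uses at most $n/16$ ballots of each kind.

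Give the remaining voters ballots of the first kind, with $\theta<\lambda_1$ or $\theta>\lambda_N$, so that the count at $\lambda_1$ is $k_0$. Then every $j$ is a hit, so $R_a\ge1$, while $n_a=0$. Both facts persist under small perturbations of the ballots. This proves Theorem~\ref{thm:lower} for $m=3$.

\subsection{Four or More Candidates}

We now arrange the votes in a two-dimensional grid. Voters with top choice $a$ will raise the count along the rows, and voters with top choice $b$ along the columns. Other voters change their answers along slanted lines, and we need a grid on which such lines are of little use.

An \emph{interval tree} of depth $D$ is a family of nondegenerate closed intervals, with $[0,1]$ at level $0$, in which each interval at a level $l<D$ contains two disjoint children at level $l+1$.

\begin{lemma}\label{lem:trees}
For all $\gamma>0$ and $D\ge1$ there are two interval trees of depth $D$ with the following property. For every level and every affine map $\R\to\R$ whose slope is at least $\gamma$ in absolute value, at most two intervals of either tree at that level have an image that meets an interval of the other tree at that level.
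\end{lemma}

\begin{proof}
We build the trees level by level. Choose two points inside each current interval of each tree, with all the chosen points algebraically independent over $\mathbb Q$. Then
\begin{equation}\label{eq:collinear}
(s_1-s_2)(t_1-t_3)=(s_1-s_3)(t_1-t_2)
\end{equation}
fails whenever $s_1,s_2,s_3$ are distinct chosen points of one tree and $t_1,t_2,t_3$ are distinct chosen points of the other. Let the children be the intervals of radius $\rho$ around the chosen points. For small $\rho$, equation \eqref{eq:collinear} still fails for points taken from three distinct children in each tree.

Also for small $\rho$, a map with slope at least $\gamma$ in absolute value cannot send points of two distinct children into a single child. A violation of the lemma would thus give an affine map sending points $t_1,t_2,t_3$ of distinct children to points $s_1,s_2,s_3$ of distinct children. These points would satisfy \eqref{eq:collinear}, a contradiction.
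\end{proof}

\medskip\noindent\textbf{The directions.}
Let $a,b,c,c'$ be distinct candidates, and let $d_0=e_a-e_b+(e_c-e_{c'})/n$. Let $u^1$ give the utilities $3+1/n,3,1,2$ to $a,b,c,c'$ respectively, and let $u^2$ give them $3,3+1/n,2,1$. Both give distinct negative utilities to any other candidates. Subtract constants so that $u^1,u^2\in H$. These ballots are linearly independent and orthogonal to $d_0$, and their top choices are $a$ and $b$.

Let $z_1,z_2$ be the basis of their span that is dual to $u^1,u^2$. Let $L$ be the orthogonal complement of $\{d_0,u^1,u^2\}$ in $H$, and let $\xi$ be uniform in the ball of radius $1/n$ in $L$. (If $m=4$, then $\xi=0$.) For a small $\eta>0$ and $(s,t)\in[0,1]^2$, put
\[
d(\xi,s,t)=d_0+\xi+\eta(sz_1+tz_2).
\]
Up to an additive constant, every ballot can be written as $u=\alpha u^1+\beta u^2+\mu d_0/\|d_0\|^2+w$ with $w\in L$. Then
\begin{equation}\label{eq:answer}
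u\cdot d(\xi,s,t)=\mu+w\cdot\xi+\eta(\alpha s+\beta t).
\end{equation}
Call the ballot \emph{active} at $\xi$ if its answer is not constant on $[0,1]^2$.

\begin{claim}\label{claim:active}
There are $\gamma,\eta>0$, depending only on $n$ and $m$, such that $d(\xi,s,t)=e_a-e_b+O(1/n)$ and the following holds for every profile with probability at least $1-1/n$ over $\xi$. Every active ballot with $|\beta|\le\gamma\alpha$ has top choice $a$, and every active ballot with $|\alpha|\le\gamma\beta$ has top choice $b$.
\end{claim}

\begin{proof}
Let $M=|\alpha|+|\beta|$. Top choices are constant near $u^1$ and near $u^2$. So for small $\gamma$, the two conclusions hold for all ballots with $M>0$ and $\|w\|,|\mu|\le2\gamma M$. Fix such a $\gamma$, and take $\eta\le\gamma$ with $\eta(\|z_1\|+\|z_2\|)\le1/n$.

An active ballot has $M>0$ and $|\mu+w\cdot\xi|\le\eta M$. If $\|w\|\le\gamma M$, this gives $|\mu|\le2\gamma M$, as needed. A ballot with $\|w\|>\gamma M$ is active only when $\xi$ lies in a slab of width $2\eta/\gamma$. For small $\eta$, every such slab has probability at most $1/n^2$. A union bound over the voters finishes the proof.
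\end{proof}

\medskip\noindent\textbf{The targets.}
Choose $N=2^D$ with $n/200<N\le n/100$, and apply Lemma~\ref{lem:trees} with this $D$ and $\gamma$. Let $s_1<\dots<s_N$ and $t_1<\dots<t_N$ be the centers of the leaves of the two trees. A pair of leaves has \emph{height} $h$ if their lowest common ancestor is at level $D-h$. Let $h(i)$ be the height of the pair $i,i+1$, and define
\[
W_h=2+\lceil2^h/h^2\rceil,\qquad A(i)=\sum_{i'<i}W_{h(i')},\qquad k^*_{ij}=\lfloor n/2\rfloor+A(i)+A(j).
\]
Note that $A(N)=\sum_{h=1}^D2^{D-h}W_h\le5N\le n/20$. Let $g(0)=1$, $g(\pm1)=-1/2$, and $g=0$ elsewhere. Write $d_{ij}=d(\xi,s_i,t_j)$. For a large constant $C_2$, define
\[
f_{ij}(k)=g(k-k^*_{ij})+\frac{C_2k}{n^2},\qquad R=\E_\xi\Bigl[\frac1{N^2}\sum_{i,j}f_{ij}(k_{d_{ij}})\,d_{ij}\Bigr].
\]

\begin{claim}
Each $f_{ij}$ satisfies \eqref{eq:mono}, so $R$ is weakly strategy-proof.
\end{claim}

\begin{proof}
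The linear term contributes $C_2/n^2$ to \eqref{eq:mono}. Up to sign, $g$ contributes half of a third difference of $p_t$ at points within distance $2$ of $k^*_{ij}\in[n/2-1,3n/5]$. For $t\notin[1/4,3/4]$, this is exponentially small by Hoeffding's inequality. For $t\in[1/4,3/4]$, Fourier inversion bounds it by
\[
\int_{-\pi}^{\pi}|\omega|^3\,|1-t+te^{\mathrm i\omega}|^{n-1}\,\mathrm d\omega\le\int_{\R}|\omega|^3e^{-\Omega(n\omega^2)}\,\mathrm d\omega=O(n^{-2}).\qedhere
\]
\end{proof}

The key step is a charging argument, which shows that hitting many targets takes many top votes for both $a$ and $b$.

\begin{claim}
$R$ satisfies \eqref{eq:need} with $\delta=(\log n)^3/n$ and $C_0=O(1)$.
\end{claim}

\begin{proof}
Fix a profile, and fix $\xi$ for which the conclusion of Claim~\ref{claim:active} holds. Call $(i,j)$ a \emph{hit} if $|k_{d_{ij}}-k^*_{ij}|\le1$. Consider consecutive hits $(i,j)$ and $(i',j)$ in row $j$, where the pair $i<i'$ has height $h$. The target rises by at least $W_h$ between them. So at least $W_h-2=\lceil2^h/h^2\rceil$ voters change from no to yes between them. Divide a unit charge equally among these voters. Each receives at most $\min\{1,h^2/2^h\}$.

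By \eqref{eq:answer}, a voter is charged at most once per row. A voter with top choice $a$ therefore receives at most $N$ in total.

Any other charged voter is active and has $\alpha>0$, so she has $|\beta|>\gamma\alpha$. The point $s$ at which \eqref{eq:answer} vanishes is then an affine function of $t$, with slope greater than $\gamma$ in absolute value. If she is charged in row $j$ by a pair of height $h$, this function maps $t_j$ into an interval of the first tree at level $D-h$. By Lemma~\ref{lem:trees}, this happens for at most $2\cdot2^h$ rows. Her total charge is thus at most $\sum_{h=1}^D2h^2\le2D^3$.

Adding the first hit of each row, we get at most $N+Nn_a+2nD^3$ hits. The same argument for columns gives this bound with $n_b$ in place of $n_a$. The excluded values of $\xi$ and the linear terms contribute $O(1/n)$ to $R$. Hence
\[
|R_a|,|R_b|=O\Bigl(\frac{\min\{n_a,n_b\}+\log^3n}{n}\Bigr).
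\]
The other coordinates of $R$ are $O(1/n)$, because $d_{ij}=e_a-e_b+O(1/n)$. Since a dominated candidate $x$ has $n_x=0$, both conditions in \eqref{eq:need} follow.
\end{proof}

To hit all the targets, take the following utility functions. For each $i<N$, take $W_{h(i)}$ copies of $(\alpha,\beta,\mu,w)=(1,0,-\eta s,0)$ with $s\in(s_i,s_{i+1})$. Likewise take $W_{h(i)}$ copies of $(0,1,-\eta t,0)$ with $t\in(t_i,t_{i+1})$. This uses at most $n/10$ voters. Give $\lfloor n/2\rfloor$ voters the utility $d_0$, and give the rest $-d_0$.

By \eqref{eq:answer}, $k_{d_{ij}}=k_{ij}^*$ for all $i,j,\xi$, and all the inner products are bounded away from zero. Hence $R_a=1+O(1/n)$ at all nearby profiles in $\U^n$, and these form a nonempty open set. This completes the proof of Theorem~\ref{thm:lower}.

In both constructions, a given target is hit with probability $O(1/\sqrt n)$ when the ballots are i.i.d. The \emph{expected} distance from random dictatorship under i.i.d.~ballots is therefore $O(1/\sqrt n)$.

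\section{A Matching Impossibility Result for Three Candidates}

We now show that the factor $\sqrt n$ is optimal.

\begin{theorem}\label{thm:upper}
Let $m=3$, and let $v$ be an anonymous, weakly strategy-proof cardinal voting rule that satisfies $\eps$-strong unanimity. Then $\|v(\bu)-\vd(\bu)\|_\infty=O(\eps\sqrt n)$ for Lebesgue-almost every profile $\bu$.
\end{theorem}

The theorem assumes no continuity, and the rule need not be scale-free. The appendix shows that in this generality ``almost every'' cannot be replaced by ``every''.

The proof writes $v-\vd$ as a sum along the path of yes-counts. Because probabilities are nonnegative, such sums are bounded below by $-O(\eps)$. Strategy-proofness bounds their binomial averages by $O(\eps)$. A binomial distribution with integer mean puts mass $\Omega(1/\sqrt n)$ on that mean, and this gives the result. We first isolate the last step.

Call a finite sequence in $\{0,\dots,n\}$ with first term $k$ \emph{feasible} if its decreases total at most $k$ and its increases total at most $n-k$. These are the sequences of yes-counts that arise when each voter changes her answer at most once.

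\begin{lemma}\label{lem:path}
Let $f_1,\dots,f_M:\{0,\dots,n\}\to\R$ and $\eta\ge0$. Suppose that the following hold, where $J$ ranges over the intervals in $\{1,\dots,M\}$.
\begin{enumerate}
\item[(i)] $|\sum_{j\in J}f_j(k)|\le\eta$ for every $k$.
\item[(ii)] $\sum_{j\in J}f_j(k_j)\ge-\eta$ for every feasible sequence $(k_j)_{j\in J}$.
\item[(iii)] $\sum_{j=1}^M\max_t|\E f_j(\Bin(n,t))|\le\eta$.
\end{enumerate}
Then $|\sum_{j=1}^Mf_j(k_j)|=O(\eta\sqrt n)$ for every feasible sequence.
\end{lemma}

\begin{proof}
We first add telescoping terms that make the $f_j$ nonnegative. Give a unit step between $k$ and $k+1$ the length $\ell_k=\frac1{k+1}+\frac1{n-k}$. Define the length of a sequence by splitting its jumps into unit steps.

A sequence that starts at $k$ and makes more than $k$ unit steps has length at least $(k+1)/(2k+1)>1/2$. By symmetry, so does one that makes more than $n-k$ unit steps, with $n-k$ in place of $k$. Sequences of length at most $1/2$ are therefore feasible. Cutting greedily, any sequence of length $\Lambda$ splits into at most $1+2\Lambda$ feasible pieces. By (ii), its sum is at least $-\eta(1+2\Lambda)$.

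Let $\Phi_0=0$, and for $j\ge1$ let
\[
\Phi_j(k)=\min_{k_1,\dots,k_j}\Bigl(\sum_{i\le j}f_i(k_i)+2\eta\cdot\operatorname{length}(k_1,\dots,k_j,k)\Bigr).
\]
The previous paragraph and (i) give $|\Phi_j|\le\eta$. The definition gives
\[
|\Phi_j(k+1)-\Phi_j(k)|\le2\eta\ell_k,\qquad g_j:=f_j+\Phi_{j-1}-\Phi_j\ge0.
\]

Next we compare $g_j$ with its binomial average. Let $(Tf)(k)=\E f(\Bin(n,k/n))$, and let $W(k)=6\sqrt{1+\min\{k,n-k\}}$. The distribution $\Bin(n,k/n)$ has mode $k$ and variance at most $\min\{k,n-k\}$. By Chebyshev's inequality, it gives $k$ probability at least $1/W(k)$. Thus $g_j\le W\cdot Tg_j$, which we rewrite as
\begin{equation}\label{eq:compare}
f_j\le W\cdot Tf_j+\Psi_{j-1}-\Psi_j,\qquad\text{where }\Psi_j=W\cdot T\Phi_j-\Phi_j.
\end{equation}

Clearly $|\Psi_j|=O(\eta\sqrt n)$. To bound the increments of $\Psi_j$, note that
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}\E\Phi_j(\Bin(n,t))\Bigr|\le2\eta n\sum_kp_t(k)\ell_k\le2\eta\Bigl(\frac1t+\frac1{1-t}\Bigr).
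\]
Hence $|T\Phi_j(k+1)-T\Phi_j(k)|\le4\eta\ell_k$ for $1\le k\le n-2$. This also holds for $k\in\{0,n-1\}$, where $\ell_k\ge1$. Since $W(k),W(k+1)=O(\ell_k^{-1/2})$ and $|W(k+1)-W(k)|=O(\ell_k^{1/2})$, we get $|\Psi_j(k+1)-\Psi_j(k)|=O(\eta\sqrt{\ell_k})$.

Now sum \eqref{eq:compare} along a feasible sequence and use (iii). This gives
\[
\sum_jf_j(k_j)\le O(\eta\sqrt n)+\sum_{j<M}\bigl(\Psi_j(k_{j+1})-\Psi_j(k_j)\bigr)\le O(\eta)\Bigl(\sqrt n+\sum_{\text{unit steps}}\sqrt{\ell_k}\Bigr).
\]
Suppose that there are $r\le n$ upward unit steps, and that the $i$th goes from $k$ to $k+1$. Feasibility gives $k+1\ge i$ and $n-k\ge r-i+1$. So the upward steps contribute at most $2\sum_{i\le r}i^{-1/2}\le4\sqrt n$ to the last sum. The same holds for the downward steps. This proves the upper bound, and the lower bound is (ii).
\end{proof}

From now on, let $v$ be as in Theorem~\ref{thm:upper}, with $\C=\{a,b,c\}$. Each ballot is a positive affine transformation of exactly one \emph{normalized} ballot
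\[
(\sigma,\theta):=\sigma(\theta e_a+e_b),\qquad\sigma\in\{+,-\},\quad\theta\in\R\setminus\{0,1\}.
\]
We call $\theta$ its \emph{threshold}. With $d(\lambda)$ as in \eqref{eq:d}, we have $(\sigma,\theta)\cdot d(\lambda)=\sigma(\theta-\lambda)$. The ballot says yes \emph{at $\lambda$} when this number is positive.

As in McLennan's argument \cite{McL11}, linear identities that hold under every belief also hold at every profile. We apply this principle to the standard envelope formula.

\begin{lemma}\label{lem:envelope}
Fix the other ballots $\bw$.
\begin{enumerate}
\item[(a)] Let $u(r)=u_0+rz$ be a line with $u(s),u(t)\in\U$. Then $r\mapsto z\cdot v(u(r),\bw)$, which is defined for all but finitely many $r$, has bounded variation, and
\begin{equation}\label{eq:envelope}
u(t)\cdot v(u(t),\bw)-u(s)\cdot v(u(s),\bw)=\int_s^tz\cdot v(u(r),\bw)\,\mathrm dr.
\end{equation}
\item[(b)] For almost every $u$, normalizing $u$ does not change $v(u,\bw)$.
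\end{enumerate}
\end{lemma}

\begin{proof}
By weak strategy-proofness, $v^\phi(u)$ is a subgradient at $u$ of the convex function $h(u)=\sup_{u'}u\cdot v^\phi(u')$. This gives (a) with $v^\phi$ in place of $v(\cdot,\bw)$, and shows that $z\cdot v^\phi(u(r))$ is nondecreasing in $r$. It also gives (b) for $v^\phi$, because $h$ is differentiable almost everywhere and $h(\alpha u+\beta\mathbf 1)=\alpha h(u)+\beta$ for $\alpha>0$.

For nonempty $S\subseteq\{1,\dots,n-1\}$, let $\phi_S$ be the distribution of $w_i$ for a uniformly random $i\in S$. Anonymity and inclusion--exclusion give
\[
v(u,\bw)=\frac1{(n-1)!}\sum_S(-1)^{n-1-|S|}|S|^{n-1}v^{\phi_S}(u).
\]
Both (a) and (b) are preserved by finite linear combinations.
\end{proof}

The next lemma plays the role of pairwise isolation in \cite{Gib77,LLP15}. Its first step is a nonsmooth counterpart of the additivity of smooth strategy-proof rules \cite{BBS98}. Let $n_+$ be the number of ballots with sign $+$.

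\begin{lemma}\label{lem:structure}
There are functions $Y_k^\sigma:\R\setminus\{0,1\}\to H$, for $0\le k\le n-1$, and vectors $A_0,\dots,A_n$, with the following properties for normalized ballots.
\begin{enumerate}
\item[(a)] If no ballot in $\bw$ has its threshold in $[s,t]$, and $k$ of them say yes on $[s,t]$, then
\[v((\sigma,t),\bw)-v((\sigma,s),\bw)=Y_k^\sigma(t)-Y_k^\sigma(s).\]
\item[(b)] If the ballots $u_i=(\sigma_i,\theta_i)$ have distinct thresholds, then $v(\bu)=A_{n_+}+\sum_iY^{\sigma_i}_{k_i}(\theta_i)$, where $k_i$ is the number of other voters who say yes at $\theta_i$.
\item[(c)] The functions $G_k=Y_k^++Y_k^-$ agree with one another almost everywhere.
\end{enumerate}
Each $Y=Y_k^\sigma$ has locally bounded variation, and its derivative $\partial Y$, a vector measure in the variable $\lambda$, satisfies $\partial Y=d(\lambda)\,(e_a\cdot\partial Y)$.
\end{lemma}

\begin{proof}
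Let two voters move along segments $u(s)$ and $w(t)$ in the plane $\{u:u(c)=0\}$, with endpoints in $\U$, while the other ballots stay fixed. Suppose that $u(s)$ and $w(t)$ are linearly independent for all $s,t$. Write $v(s,t)$ for the outcome. We claim that the mixed difference
\[
X(s,t)=v(s,t)-v(s_0,t)-v(s,t_0)+v(s_0,t_0)\in H
\]
vanishes. Indeed, \eqref{eq:envelope} gives
\[
u(s)\cdot X(s,t)=\int_{s_0}^s\dot u\cdot X(r,t)\,\mathrm dr,\qquad w(t)\cdot X(s,t)=\int_{t_0}^t\dot w\cdot X(s,r)\,\mathrm dr.
\]
By independence and compactness, $\|X(s,t)\|$ is at most a fixed multiple of the larger absolute value of the two left-hand sides. On any sufficiently small rectangle with corner $(s_0,t_0)$, we therefore have $\sup\|X\|\le\frac12\sup\|X\|$, so $X=0$. The claim follows by subdividing the segments at points of $\U$.

If two of the ballots allowed in (a) give the same answer on $[s,t]$, then every point of the segment between them has nonzero inner product with $d(\lambda)$ for all $\lambda\in[s,t]$. It is therefore linearly independent of $(\sigma,\lambda)$. By the claim, replacing one of these ballots by the other does not change the difference in (a). By anonymity, that difference depends only on $\sigma,k,s,t$. It is additive over adjacent intervals, so it defines $Y_k^\sigma$ up to a constant. This proves (a).

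By Lemma~\ref{lem:envelope}, $e_a\cdot Y$ has locally bounded variation, and
\begin{equation}\label{eq:primitive}
(\theta e_a+e_b)\cdot Y(\theta)\ \text{ is an indefinite integral of }\ e_a\cdot Y(\theta).
\end{equation}
Since $Y$ takes values in $H$, this gives the last sentence of the lemma.

Now fix the signs of the ballots and the order of their thresholds. Moving one threshold at a time and using (a), we see that $v(\bu)-\sum_iY_{k_i}^{\sigma_i}(\theta_i)$ is constant. Let $A$ and $A'$ be the constants for two orders that differ by swapping adjacent thresholds, with $\theta_i<\theta_j$ in the first. Suppose that $k$ of the remaining voters say yes at these two thresholds.

Fix $\theta_j=\theta$, and let $\theta_i$ tend to $\theta$ from either side. Voter $i$'s utility is continuous by \eqref{eq:envelope}, and so is the function in \eqref{eq:primitive}. Hence $(\theta e_a+e_b)\cdot Q(\theta)=0$, where
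\[
Q=A'-A\ \text{ if }\sigma_i=\sigma_j,\qquad Q=A'-A+\sigma_i(G_{k+1}-G_k)\ \text{ otherwise}.
\]
This holds for every $\theta\notin\{0,1\}$, since the other thresholds can be placed around $\theta$ in the given order. As $Q$ also satisfies \eqref{eq:primitive} and takes values in $H$, we get $Q=0$ almost everywhere.

Every $k\le n-2$ occurs in this way, so each $G_{k+1}-G_k$ is almost everywhere constant. Choose the free constants in the $Y_k^-$ so that (c) holds. Then $A'=A$ for every swap. The constant thus depends only on the signs, and by anonymity only on $n_+$. This proves (b).
\end{proof}

We now turn this formula into a sum along a path. Let
\[
\bar Y=\frac1n\sum_{k=0}^{n-1}Y_k^+,\qquad S_k=\sum_{j<k}(Y_j^+-\bar Y),\qquad\nu_k=\partial S_k\qquad(0\le k\le n).
\]
Note that $\nu_0=\nu_n=0$. Call $\theta\notin\{0,1\}$ \emph{regular} if all the $Y_k^\sigma$ are continuous there. All but countably many points are regular. At a regular point the $G_k$ agree and no $\nu_k$ has an atom.

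Fix regular points $\lambda_-<0$ and $\lambda_+>1$, and let $I_0=[\lambda_-,\lambda_+]$. Let $\mathcal G$ be the set of normalized profiles whose thresholds are regular and lie in $I_0$; they need not be distinct. For $\bu\in\mathcal G$ and an interval $I\subseteq I_0$, put
\[
F(\bu,I)=\sum_{k=0}^n\nu_k\bigl(\{\lambda\in I:k_{d(\lambda)}(\bu)=k\}\bigr).
\]
None of the constants below depends on $I_0$.

\begin{claim}\label{claim:formula}
There is a map $\tilde v:\mathcal G\to\Delta(\C)$ that satisfies $\eps$-strong unanimity, agrees with $v$ when the thresholds are distinct, and satisfies
\[
\tilde v(\bu)=\vd(\bu)+F(\bu,I_0)+O(\eps).
\]
Moreover, $\nu_k([s,t])=O(\eps)$ for all $k$ and all regular $s<t$ in $I_0$.
\end{claim}

\begin{proof}
Suppose first that the thresholds are distinct. Let $l_i$ and $r_i$ be the yes-counts just to the left and just to the right of $\theta_i$. Then $Y_{k_i}^{\sigma_i}(\theta_i)$ equals $S_{l_i}(\theta_i)-S_{r_i}(\theta_i)$ plus a term that depends only on $u_i$. That term is $\bar Y(\theta_i)$ if $\sigma_i=+$, and $G_0(\theta_i)-\bar Y(\theta_i)$ if $\sigma_i=-$. Summation by parts gives
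\[
\sum_i\bigl(S_{l_i}(\theta_i)-S_{r_i}(\theta_i)\bigr)=F(\bu,I_0)+S_{n_+}(\lambda_-)-S_{n-n_+}(\lambda_+).
\]
So Lemma~\ref{lem:structure}(b) takes the form
\[
v(\bu)=\sum_i\psi(u_i)+Z(n_+)+F(\bu,I_0),
\]
where $\psi$ is continuous at regular thresholds. By moving an affine function of $n_+$ into the first sum, we may assume that $Z(0)=Z(n)=0$.

Define $\tilde v$ on all of $\mathcal G$ by the right-hand side. Each value of $\tilde v$ is a limit of values of $v$ at nearby profiles, so $\tilde v$ takes values in $\Delta(\C)$ and satisfies $\eps$-strong unanimity. In particular, $n\psi(u)=\tilde v(u,\dots,u)$ gives the top choice of $u$ probability at least $1-\eps$. Therefore
\begin{equation}\label{eq:withZ}
\tilde v(\bu)=\vd(\bu)+Z(n_+)+F(\bu,I_0)+O(\eps).
\end{equation}

We apply \eqref{eq:withZ} to three kinds of unanimous profiles. If $t<1$, take $k$ ballots $(+,t)$ and $n-k$ ballots $(+,s)$; all have top choice $b$. If $s>0$, take $k$ ballots $(-,s)$ and $n-k$ ballots $(-,t)$; all have top choice $c$. In both cases \eqref{eq:withZ} gives $\nu_k([s,t])=O(\eps)$. Any other interval splits into two intervals of these kinds.

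Finally, take $k$ ballots $(+,\lambda_+)$ and $n-k$ ballots $(-,\lambda_-)$. All have top choice $a$, and $F=0$. Hence $Z(k)=O(\eps)$.
\end{proof}

The points $0$ and $1$ divide the line into three regions. In each region we can apply Lemma~\ref{lem:path}.

\begin{claim}\label{claim:region}
Let $I\subseteq I_0$ be a closed interval with regular endpoints that contains neither $0$ nor $1$. Then $F(\bu,I)=O(\eps\sqrt n)$ for all $\bu\in\mathcal G$.
\end{claim}

\begin{proof}
All ballots with threshold in $I$, of either sign, rank the same candidate $x$ second. Here $x=c$ on $(-\infty,0)$, $x=a$ on $(0,1)$, and $x=b$ on $(1,\infty)$. Cut $I$ at the thresholds of $\bu$ into consecutive intervals $I_1,\dots,I_M$, and let $f_j(k)=e_x\cdot\nu_k(I_j)$. We check the hypotheses of Lemma~\ref{lem:path} with $\eta=O(\eps)$. Hypothesis (i) is part of Claim~\ref{claim:formula}.

For (ii), take a feasible sequence on consecutive intervals whose union is $[s,t]$. Realize each unit decrease at a cut point $\theta$ by a ballot $(+,\theta)$, and each unit increase by a ballot $(-,\theta)$. By feasibility, we can complete the profile with ballots $(+,t)$ and $(+,s)$ so that the first count is correct. Nobody in this profile ranks $x$ first, and the count is constant on each side of $[s,t]$. So Claim~\ref{claim:formula} gives $0\le\tilde v_x=\sum_{j\in J}f_j(k_j)+O(\eps)$.

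For (iii), fix $t\in[0,1]$ and a bounded interval. Take a belief supported on two ballots with thresholds outside the interval, under which the probability of a yes on the interval is $t$. The function $e_a\cdot v^\phi((+,\theta))$ is nondecreasing in $\theta$. By Lemma~\ref{lem:structure}(a), the measure $\mu_t=\sum_kp_t(k)\,e_a\cdot\partial Y_k^+$ is therefore nonnegative. Since $\int_0^1p_t(k)\,\mathrm dt=1/n$, its average over $t$ is $\bar\mu:=e_a\cdot\partial\bar Y$. Differentiating in $t$ verifies the identity
\[
\E\bigl[e_a\cdot\nu_{\Bin(n,t)}\bigr]=n\int_0^t\mu_r\,\mathrm dr-nt\bar\mu.
\]
So this measure lies between $-n\bar\mu$ and $n\bar\mu$.

Passing from the $a$-coordinate to the $x$-coordinate multiplies these measures by $e_x\cdot d(\lambda)$, which has constant sign on $I$. Hence the sum in (iii) is at most $|n\,e_x\cdot\partial\bar Y(I)|$. By Lemma~\ref{lem:structure}(b), for regular $\theta\in I$ the vector $A_n+n\bar Y(\theta)$ is the value of $\tilde v$ when all ballots equal $(+,\theta)$. Its $x$-coordinate lies in $[0,\eps]$. This proves (iii).

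The counts of $\bu$ on $I_1,\dots,I_M$ form a feasible sequence, so Lemma~\ref{lem:path} gives $e_x\cdot F(\bu,I)=O(\eps\sqrt n)$. The same bound holds for every initial segment of $I$ with a regular endpoint. For $y\ne x$, the measure $e_y\cdot\nu_k$ equals $e_x\cdot\nu_k$ multiplied by $(e_y\cdot d(\lambda))/(e_x\cdot d(\lambda))$. On $I$ this factor is continuous and monotone, with values in $[-1,0]$. Integration by parts now gives $e_y\cdot F(\bu,I)=O(\eps\sqrt n)$.
\end{proof}

We can now prove Theorem~\ref{thm:upper}. By Lemma~\ref{lem:envelope}(b) and Fubini's theorem, at almost every profile we may normalize the ballots one at a time without changing the outcome. Almost every profile also has distinct regular thresholds. Fix such a normalized profile $\bu$, and choose $I_0$ to contain its thresholds.

Remove from $I_0$ two small intervals around $0$ and $1$ that have regular endpoints and contain no threshold of $\bu$. By Claim~\ref{claim:formula}, they contribute $O(\eps)$ to $F(\bu,I_0)$. By Claim~\ref{claim:region}, the three remaining intervals contribute $O(\eps\sqrt n)$. Hence $v(\bu)=\vd(\bu)+O(\eps\sqrt n)$, which proves the theorem.

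The proof also shows that the factor $\sqrt n$ comes from the i.i.d.~beliefs. If honesty is a dominant strategy, then each measure $e_a\cdot\partial Y_k^+$ is nonnegative. Each $e_a\cdot\nu_k$ then lies between $-n\bar\mu$ and $n\bar\mu$ without any averaging, and the bound in Theorem~\ref{thm:upper} becomes $O(\eps)$.

\appendix
\section{The Exceptional Set in Theorem~\ref{thm:upper}}

When all voters are exactly indifferent between two lotteries, a rule that is not scale-free can move far from random dictatorship at an exponentially small cost.

\begin{proposition}
Let $m=3$, let $n$ be sufficiently large, and let $\eps=2^{-n}$. Some anonymous, weakly strategy-proof cardinal voting rule is $\eps$-Pareto efficient, satisfies $\eps$-strong unanimity, and is at distance $\Omega(1)$ from random dictatorship at some profile.
\end{proposition}

\begin{proof}
Let $d=d(1/2)$, and let $\bu^*$ consist of the distinct ballots $u_i^*=(-1)^i\,i\,(e_b-e_c)$ for $i=1,\dots,n$. All of them are orthogonal to $d$. Define
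\[
R(\bu)=\Bigl(\mathbf 1[\bu\text{ is a permutation of }\bu^*]+\frac\eps n\bigl(k_d(\bu)-k_{-d}(\bu)\bigr)\Bigr)d.
\]
Under any belief, the other voters complete a given ballot to a permutation of $\bu^*$ with probability at most $(n-1)!/(n-1)^{n-1}$. For large $n$ this is at most $\eps/n$. So a report $u'$ adds $\eps/n$ to the expected coefficient of $d$ if $u'\cdot d>0$, adds $-\eps/n$ if $u'\cdot d<0$, and adds a number in $[0,\eps/n]$ if $u'\cdot d=0$. Hence $R$ is weakly strategy-proof.

At $\bu^*$ no candidate is dominated, $n_b,n_c\ge n/3$, and $R_a=1$. Thus Lemma~\ref{lem:assemble} applies with $C_0=2$ and $\delta=\eps$.
\end{proof}

\end{document}
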